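# The Optimal Exponent in the Bias of Contrastive Divergence Learning

Claude

*Autonomous unpublished manuscript*

Training a restricted Boltzmann machine (RBM) by $k$-step contrastive divergence (CD) uses a biased estimate of the log-likelihood gradient. Suppose the RBM has $m$ visible and $n$ hidden units and that flipping one unit changes the energy by at most $\Delta$. The bound of Fischer and Igel makes the bias small once $k$ is of order $e^{(m+n)\Delta}$. We determine the optimal exponent. With $N=\min\{m,n\}$, it suffices to take $k=\exp(NB(\Delta)+O(\sqrt{N\log N}))$ steps, where $B(\Delta)$ is an explicit Curie–Weiss free energy barrier. It vanishes for $\Delta\le2$ and is less than $\Delta/2$ otherwise. For every $\Delta>2$ and all layer sizes, some RBM needs of order $e^{NB(\Delta)}$ steps. The upper bound holds for arbitrary signs, connectivity, and bias parameters.

## 1 Contrastive Divergence and Its Bias

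A binary RBM (Smolensky, 1986; Hinton, 2002) assigns to $\boldsymbol v\in\{0,1\}^m$ and $\boldsymbol h\in\{0,1\}^n$ the probability $p(\boldsymbol v,\boldsymbol h)\propto e^{-\mathcal E(\boldsymbol v,\boldsymbol h)}$, where

$$\mathcal E(\boldsymbol v,\boldsymbol h)=-\sum_{i=1}^n\sum_{j=1}^m w_{ij}h_iv_j-\sum_{j=1}^m b_jv_j-\sum_{i=1}^n c_ih_i .$$

We write $W=(w_{ij})$ and also use $p$ for the marginal distribution of the visible units. The largest energy change caused by flipping one unit is

$$\Delta=\max\Big\{\max_{j,\boldsymbol h}\Big|b_j+\sum_i w_{ij}h_i\Big|,\ \max_{i,\boldsymbol v}\Big|c_i+\sum_j w_{ij}v_j\Big|\Big\}.$$

For a single parameter $\theta_a$, let $\varphi_a(\boldsymbol v)=-\sum_{\boldsymbol h}p(\boldsymbol h\mid\boldsymbol v)\,\partial\mathcal E(\boldsymbol v,\boldsymbol h)/\partial\theta_a$. This is the conditional expectation of $h_iv_j$, $v_j$, or $h_i$, so it lies in $[0,1]$. The log-likelihood derivative is $\partial\log p(\boldsymbol v)/\partial\theta_a=\varphi_a(\boldsymbol v)-E_p[\varphi_a]$.

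CD-$k$ runs the Gibbs chain $\boldsymbol v^{(0)}\Rightarrow\boldsymbol h^{(0)}\Rightarrow\boldsymbol v^{(1)}\Rightarrow\cdots$ and replaces $E_p[\varphi_a]$ by $\varphi_a(\boldsymbol v^{(k)})$. Let $\mathbf P$ be the transition matrix from $\boldsymbol v^{(t)}$ to $\boldsymbol v^{(t+1)}$, and let $\mu$ be the distribution of $\boldsymbol v^{(0)}$. The bias is

$$\operatorname{Bias}_k(\mu,\theta_a)=E\left[\frac{\partial\log p(\boldsymbol v^{(k)})}{\partial\theta_a}\right]=\sum_{\boldsymbol v}\big(\mu\mathbf P^k(\boldsymbol v)-p(\boldsymbol v)\big)\varphi_a(\boldsymbol v).\tag{1.1}$$

Bengio and Delalleau (2009) showed that it tends to zero and gave a quantitative bound, which was improved as follows.

**Theorem 1** (Fischer & Igel, 2011, theorem 3 and corollary 1). *If $\mu$ is a point mass or an empirical distribution, then*

$$|\operatorname{Bias}_k(\mu,\theta_a)|\le\tfrac12\|\mu-p\|_1\big(1-e^{-(m+n)\Delta}\big)^k .$$

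Much faster convergence is now known under additional assumptions. Tosh (2016) proves logarithmic mixing time when $\|W\|_1\|W^{\mathsf T}\|_1<4$. Guo, Spielman, and Zhang (2026) bound the spectral gap of single-site Gibbs sampling under a condition which, for RBMs, says that the matrix $(\tanh(w_{ij}/4))$ has spectral norm below one. This covers $\Delta<2$, and such gap bounds transfer to the alternating chain (Guo, Kara, & Zhang, 2018). Feng, Guo, and Yang (2026) treat a class of positively weighted RBMs. Kwon, Qin, Wang, and Wei (2024) locate a transition to exponentially slow mixing when all weights are equal.

Without such assumptions, the standard tool is the cut-width bound of Berger, Kenyon, Mossel, and Peres (2005). For the RBMs of section 3 it gives the exponent $(1+o(1))N\Delta$, which is more than twice the correct one. Slightly beyond the uniqueness threshold, Pei (2026) obtains small exponents, with nonsharp constants, for ferromagnets in zero field. For particular mean-field RBMs, Roussel, Cocco, and Monasson (2021) relate the sampling time to free energy barriers.

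We show that one mean-field barrier, computed from the absolute values of the weights, controls every binary RBM. To our knowledge, the resulting worst-case exponent was not known for any $\Delta>2$.

## 2 Bounding the Bias by a Free Energy Barrier

We write $d_V(\mu,\nu)=\frac12\|\mu-\nu\|_1$ for the total variation distance. For a stochastic matrix $\mathbf M$, let $\tau(\mathbf M)$ be the largest such distance between two of its rows. Then (Brémaud, 1999)

$$d_V(\mu\mathbf M,\nu\mathbf M)\le\tau(\mathbf M)\,d_V(\mu,\nu),\qquad\tau(\mathbf M\mathbf M')\le\tau(\mathbf M)\tau(\mathbf M').\tag{2.1}$$

Logarithms are natural. Define

$$L(t)=\log\cosh t,\qquad I(s)=\frac{1+s}{2}\log(1+s)+\frac{1-s}{2}\log(1-s),\qquad r_N=\sqrt{N\log(eN)}.$$

For $t\ge0$, the function $ts-I(s)$ of $s\in[0,1]$ has maximum $L(t)$, attained only at $s=\tanh t$. Note that $r_N\ge\sqrt N$ and $\log(eN)\le r_N\le N$.

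Our main tool is an inequality for general Ising models. For a function $f$ of $\pm1$-valued spins, let $D_if$ be its value with $x_i$ set to $+1$ minus its value with $x_i$ set to $-1$.

**Theorem 2.** *Let $\Lambda$ be a finite set and $J$ a symmetric matrix indexed by $\Lambda$ with zero diagonal. Consider the distribution*

$$\pi(x)\propto\exp\Big(\frac12\sum_{i,j}J_{ij}x_ix_j+\sum_i\alpha_ix_i\Big),\qquad x\in\{-1,1\}^\Lambda .$$

*Suppose that $\beta\ge1$ and $|\alpha_i|+\sum_j|J_{ij}|\le\beta$ for all $i$. Let $S\subseteq\Lambda$ be a set of $N\ge1$ sites such that $J_{ij}=0$ whenever $i,j\notin S$, and put*

$$\Phi=\max_{s\in[0,1]^\Lambda}\Big\{\frac12\sum_{i,j}|J_{ij}|s_is_j-\sum_iI(s_i)\Big\}.$$

*Let $F$ and $G$ be real functions of the spins in $S$, neither identically zero, with $FG=0$. Then, with norms taken in $L^2(\pi)$,*

$$\sum_{i\in S}\left(\frac{\|D_iF\|^2}{\|F\|^2}+\frac{\|D_iG\|^2}{\|G\|^2}\right)\ge\exp(-\Phi-60\beta r_N).\tag{2.2}$$

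The proof is given in section 2.2.

### 2.1 The Bound for RBMs

Define

$$\Phi(W)=\max_{s\in[0,1]^n,\ t\in[0,1]^m}\Big\{\frac14\sum_{i,j}|w_{ij}|s_it_j-\sum_iI(s_i)-\sum_jI(t_j)\Big\}$$

and

$$B(\Delta)=\max_{s\in[0,1]}\Big\{\frac{\Delta}{2}s^2-2I(s)\Big\}.$$

The function $B$ is nondecreasing. Since $I(s)=s^2/2+s^4/12+\cdots$ has positive coefficients, $B(\Delta)>0$ exactly when $\Delta>2$. Our main result is the following.

**Theorem 3.** *Consider any binary RBM. Let $N=\min\{m,n\}$ and*

$$T=\exp\Big(\Phi(W)+33\max\{2,\Delta\}\sqrt{N\log(eN)}\Big).$$

*Then $\Phi(W)\le NB(\Delta)$, and for every starting distribution $\mu$, every parameter $\theta_a$, and every $k\ge1$,*

$$|\operatorname{Bias}_k(\mu,\theta_a)|\le\tfrac12\|\mu-p\|_1\,e^{-\lfloor k/T\rfloor}.\tag{2.3}$$

*In addition,*

$$|\operatorname{Bias}_k(\mu,\theta_a)|\le\tfrac12\|\mu-p\|_1\big(1-\cosh(\Delta/2)^{-2N}\big)^k.\tag{2.4}$$

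Inequality 2.3 has the optimal exponent. Inequality 2.4 is elementary and is included for small machines. It improves on theorem 1 for all $m$, $n$, $k$, and $\Delta>0$, because $\cosh(\Delta/2)^{2N}\le e^{(m+n)\Delta/2}$.

**Proof.** We may assume $\Delta>0$, since otherwise all parameters and the bias vanish. As $0\le\varphi_a\le1$, equations 1.1 and 2.1 give

$$|\operatorname{Bias}_k(\mu,\theta_a)|\le d_V(\mu\mathbf P^k,p)\le d_V(\mu,p)\,\tau(\mathbf P^k).$$

It therefore suffices to bound $\tau(\mathbf P^k)$.

In the spins $2v_j-1$ and $2h_i-1$, the RBM is an Ising model $\pi$ on the set $\Lambda$ of all units, with couplings $w_{ij}/4$. For the rest of the proof, $i$ and $j$ range over $\Lambda$. The local field $\alpha_i+\sum_jJ_{ij}x_j$ is half the input of unit $i$, so

$$|\alpha_i|+\beta_i\le\Delta/2,\qquad\text{where }\beta_i=\sum_j|J_{ij}|.$$

The sum of the $\beta_i$ is the same over both layers. Evaluating it on the smaller layer shows that it is at most $N\Delta/2$. Theorem 2 applies with $S$ the smaller layer, $\beta=\max\{1,\Delta/2\}$, and $\Phi=\Phi(W)$.

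*The bound on $\Phi(W)$.* Using $s_is_j\le(s_i^2+s_j^2)/2$, $I\ge0$, and $2\beta_i/\Delta\le1$, we get

$$\frac12\sum_{i,j}|J_{ij}|s_is_j-\sum_iI(s_i)\le\sum_{i\in\Lambda}\frac{\beta_i}{\Delta}\Big(\frac\Delta2s_i^2-2I(s_i)\Big)\le NB(\Delta).$$

*Proof of inequality 2.3.* Let $\mathbf R$ be the transition matrix of the Gibbs chain observed on the layer $S$. It is reversible with respect to the marginal $\pi_S$, and $\langle f,\mathbf Rf\rangle=\|E[f\mid x_{\Lambda\setminus S}]\|^2$. Hence its eigenvalues lie in $[0,1]$. Let $1-g$ be the second largest.

For $i\in S$, the law of total variance gives

$$\|f\|^2-\langle f,\mathbf Rf\rangle=E\operatorname{Var}(f\mid x_{\Lambda\setminus S})\ge E\operatorname{Var}(f\mid x_{\Lambda\setminus\{i\}})\ge\tfrac14e^{-2\beta}\|D_if\|^2.\tag{2.5}$$

The last step holds because the two conditional probabilities of a spin in local field $u$ have product $1/(4\cosh^2u)$, and $|u|\le\beta$.

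Take an eigenfunction $f$ with mean zero and eigenvalue $1-g$. As in the usual proof of Cheeger's inequality, put $F=\max\{f,0\}$ and $G=\max\{-f,0\}$. Neither is identically zero, and $FG=0$. From $\mathbf RF\ge\mathbf Rf=(1-g)f$ we obtain $\langle F,\mathbf RF\rangle\ge(1-g)\|F\|^2$, and likewise for $G$. By equation 2.5, the left side of equation 2.2 is then at most $8Ne^{2\beta}g$. Theorem 2 yields

$$1/g\le8Ne^{2\beta}\exp(\Phi+60\beta r_N).\tag{2.6}$$

For a reversible chain with nonnegative eigenvalues, $d_V(\mathbf R^t(y,\cdot),\pi_S)\le\frac12\pi_S(y)^{-1/2}(1-g)^t$ (see Levin & Peres, 2017, chap. 12). Conditioning on the other layer shows that $\pi_S(y)\ge(1+e^{2\beta})^{-N}\ge e^{-3\beta N}$. Thus $\tau(\mathbf R^t)\le e^{-1}$ for $t=\lceil5\beta N/(2g)\rceil$.

Whichever layer $S$ is, $\mathbf P^{t+1}$ is a product of stochastic matrices with $\mathbf R^t$ as a factor. Hence $\tau(\mathbf P^{t+1})\le e^{-1}$. Finally,

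$$t+1\le\frac{9\beta N}{2g}\le36\beta N^2e^{2\beta}e^{\Phi+60\beta r_N}\le e^{\Phi+66\beta r_N}=T,$$

where we used $\log(36\beta N^2e^{2\beta})\le2\log(eN)+1+3\beta\le6\beta r_N$. Submultiplicativity gives $\tau(\mathbf P^k)\le e^{-\lfloor k/T\rfloor}$.

*Proof of inequality 2.4.* Consider the conditional distributions $\nu$ and $\nu'$ of one layer given two states of the other. Both are product distributions. The two local fields of unit $i$ can be written as $u\pm\delta$ with $|\delta|\le\beta_i$. This unit contributes to $\sum_y\sqrt{\nu(y)\nu'(y)}$ the factor

$$\frac{\cosh u}{\sqrt{\cosh(u+\delta)\cosh(u-\delta)}}=\frac{\cosh u}{\sqrt{\cosh^2u+\sinh^2\delta}}\ge\frac1{\cosh\beta_i}.$$

By convexity, $L(\beta_i)\le(2\beta_i/\Delta)L(\Delta/2)$. So the product of these factors is at least $\cosh(\Delta/2)^{-N}$, for either layer. The Cauchy–Schwarz inequality gives $d_V(\nu,\nu')^2\le1-(\sum_y\sqrt{\nu(y)\nu'(y)})^2$. Each half step of the chain therefore has $\tau\le(1-\cosh(\Delta/2)^{-2N})^{1/2}$, and $\mathbf P^k$ consists of $2k$ half steps. ∎

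Taking a point mass for $\mu$ covers online learning. For batch learning we obtain the following.

**Corollary 1.** *Let $p_e$ be the empirical distribution of the training data, and let $0<\zeta<1$. If*

$$k\ge\lceil\log(1/\zeta)\rceil\exp\big(NB(\Delta)+33\max\{2,\Delta\}r_N\big),$$

*then $|\operatorname{Bias}_k(p_e,\theta_a)|\le\frac\zeta2\|p_e-p\|_1$ for every parameter $\theta_a$.*

### 2.2 Proof of Theorem 2

We reveal the spins in $S$ one at a time and try to distinguish the distributions proportional to $F^2\pi$ and $G^2\pi$. As long as $F$ and $G$ are insensitive to single flips, the information in each revealed spin is bounded by the decrease of a mean-field free energy when that site is deleted. These decreases telescope. Because $FG=0$, one of the functions must become sensitive before all spins are revealed.

Several ingredients are borrowed. Revealing coordinates to bound a spectral gap underlies spectral independence and localization schemes (Anari, Liu, & Oveis Gharan, 2020; Chen & Eldan, 2022). Lemma 2 is an approximate form of the vertex-deletion recursion of Weitz (2006), with $F$ and $G$ in place of boundary conditions. That zero field is extremal for boundary influences in ferromagnets was shown by Ding, Song, and Sun (2023), although we do not use their theorem. The final change of measure is the classical lower-bound argument in hypothesis testing (Chernoff, 1952; Shannon, Gallager, & Berlekamp, 1967; see Hayashi, 2009, for adaptive experiments).

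Let $\nu_u(\sigma)=e^{u\sigma}/(2\cosh u)$ for $\sigma=\pm1$. This distribution has mean $\tanh u$. We write KL for the Kullback–Leibler divergence.

**Lemma 1.** *Let $u,u'\in\mathbb R$ and $\delta=|u-u'|/2$. Then $|\tanh u-\tanh u'|\le2\tanh\delta$. Moreover, there is a $u^*$ between $u$ and $u'$ with*

$$\mathrm{KL}(\nu_{u^*}\|\nu_u)=\mathrm{KL}(\nu_{u^*}\|\nu_{u'})\le L(\delta).$$

**Proof.** The first claim follows from

$$|\tanh u-\tanh u'|=\frac{2\sinh2\delta}{\cosh(u+u')+\cosh2\delta}\le\frac{2\sinh2\delta}{1+\cosh2\delta}=2\tanh\delta .$$

For the second, we may assume $u<u'$. The mean value theorem gives $u^*=\omega u+(1-\omega)u'$ with $\omega\in(0,1)$ and $L(u')-L(u)=(u'-u)\tanh u^*$. Since

$$\mathrm{KL}(\nu_{u^*}\|\nu_u)=L(u)-L(u^*)+(u^*-u)\tanh u^*,$$

the two divergences agree. Averaging them with weights $\omega$ and $1-\omega$ shows that they equal $\psi(\delta)$, where

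$$\psi(t)=\omega L\big(u^*-2(1-\omega)t\big)+(1-\omega)L(u^*+2\omega t)-L(u^*).$$

We have $\psi(0)=0$, and the first claim gives $\psi'(t)\le4\omega(1-\omega)\tanh t\le L'(t)$ for $t\ge0$. ∎

Fix $\Lambda$, $J$, $S$, and $\beta$. A *system* $M=(U,\alpha,F,G)$ consists of:

- a set $U\subseteq\Lambda$;
- a field $\alpha\in\mathbb R^U$ with $|\alpha_i|+\sum_{j\in U}|J_{ij}|\le\beta$ for all $i\in U$;
- two functions $F,G$ of the spins in $S\cap U$, neither identically zero, with $FG=0$.

The last condition forces $S\cap U\ne\emptyset$. Let $\pi_M$ be the Ising distribution on $U$ with couplings $J$ and field $\alpha$. With norms in $L^2(\pi_M)$, define the distributions $P_F=F^2\pi_M/\|F\|^2$ and $P_G=G^2\pi_M/\|G\|^2$, and put

$$\lambda(M)=\max_{i\in U}\ \max_{f\in\{F,G\}}\frac{\|D_if\|}{\|f\|},\qquad d_i(M)=\tfrac12\big|E_{P_F}[x_i]-E_{P_G}[x_i]\big|.$$

If $x_i$ has marginals $\nu_u$ and $\nu_{u'}$ under $P_F$ and $P_G$, with $u$ and $u'$ finite, put $\delta_i(M)=|u-u'|/2$. By lemma 1, $d_i(M)\le\tanh\delta_i(M)$. Let $K=4e^{2\beta}$.

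**Lemma 2.** *Let $M$ be a system with $K\lambda(M)\le1$, and let $i\in U$. Then none of the restrictions $F_\pm,G_\pm$ to $x_i=\pm1$ is identically zero, so $\delta_i(M)$ is defined. For each $\xi\in[-1,1]$,*

$$M_\xi=\big(U\setminus\{i\},\ (\alpha_j+\xi J_{ij})_j,\ F_+,\ G_+\big)$$

*is a system with $\lambda(M_\xi)\le K\lambda(M)$. Furthermore,*

$$\delta_i(M)\le\max_{\xi\in[-1,1]}\sum_{j\in U\setminus\{i\}}|J_{ij}|\,d_j(M_\xi)+K\lambda(M)\mathbf 1_{\{i\in S\}}.\tag{2.7}$$

**Proof.** The new field satisfies the required bound because $|\xi|\le1$ and the couplings to $i$ have been removed. Let $\pi_\xi$ be the corresponding Ising distribution on $U\setminus\{i\}$, with norm $\|\cdot\|_\xi$. Let $\rho$ be the product of $\pi_\xi$ and the uniform distribution of $x_i$.

The ratio $\pi_M/\rho$ is proportional to $\exp(\alpha_ix_i+(x_i-\xi)\sum_jJ_{ij}x_j)$, and the exponent has absolute value at most $2\beta$. Passing from $\pi_M$ to $\rho$ therefore changes a ratio of squared norms by a factor of at most $e^{4\beta}$. With $\lambda'=e^{2\beta}\lambda(M)\le1/4$, we obtain

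$$\|D_jf\|_\rho\le\lambda'\|f\|_\rho\qquad(j\in U,\ f\in\{F,G\}).$$

Since $|f_\pm-f|\le|D_if|$ pointwise,

$$(1-\lambda')\|f\|_\rho\le\|f_\pm\|_\xi\le(1+\lambda')\|f\|_\rho.\tag{2.8}$$

In particular, the restrictions are nonzero and $M_\xi$ is a system. For $j\ne i$,

$$\|D_jf_+\|_\xi\le\sqrt2\,\|D_jf\|_\rho\le\frac{\sqrt2\,\lambda'}{1-\lambda'}\|f_+\|_\xi\le K\lambda(M)\|f_+\|_\xi .$$

To prove equation 2.7, let $R_\pm(\xi)=\log(\|F_\pm\|_\xi^2/\|G_\pm\|_\xi^2)$. For $\sigma=\pm1$, the distribution $\pi_\sigma$ is $\pi_M$ conditioned on $x_i=\sigma$. Hence $P_f(x_i=\sigma)=\pi_M(x_i=\sigma)\|f_\sigma\|_\sigma^2/\|f\|^2$. The log odds of $\nu_u$ are $2u$, so

$$4\delta_i(M)=|R_+(1)-R_-(-1)|\le\int_{-1}^1|R_+'(\xi)|\,d\xi+|R_+(-1)-R_-(-1)|.$$

The derivative $R_+'(\xi)$ is the difference between the expectations of $\sum_jJ_{ij}x_j$ under the distributions $P_{F_+}$ and $P_{G_+}$ of the system $M_\xi$. Thus $|R_+'(\xi)|\le2\sum_j|J_{ij}|d_j(M_\xi)$.

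If $i\notin S$, then $R_+=R_-$. Otherwise equation 2.8 gives

$$|R_+(-1)-R_-(-1)|\le4\log\frac{1+\lambda'}{1-\lambda'}\le16\lambda'=4K\lambda(M).$$

Dividing by four proves equation 2.7. ∎

We now iterate this recursion, absorbing its error term into a small auxiliary field. Put $\gamma_i=\beta$ for $i\in S$ and $\gamma_i=\sum_{j\in\Lambda}|J_{ij}|$ for $i\notin S$. Then $\sum_j|J_{ij}|\le\gamma_i\le\beta$. Every nonzero coupling has an endpoint in $S$, so $\sum_i\gamma_i\le2\beta N$. For $0<\varepsilon\le1$, define

$$\Phi_\varepsilon(U)=\max_{s\in[0,1]^U}\Big\{\frac12\sum_{i,j\in U}|J_{ij}|s_is_j+\varepsilon\sum_{i\in U}\gamma_is_i-\sum_{i\in U}I(s_i)\Big\}.$$

We have $\Phi_\varepsilon(U)\ge0$ and $\Phi_\varepsilon(\Lambda)\le\Phi+2\varepsilon\beta N$. Set

$$\ell^*=\Big\lceil\frac3\varepsilon\log\frac2\varepsilon\Big\rceil,\qquad\eta=\varepsilon K^{-\ell^*-3}.$$

**Lemma 3.** *Let $M$ be a system on $U$ with $\lambda(M)\le\eta$. Then for every $i\in U$,*

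$$\delta_i(M)\le2\beta\qquad\text{and}\qquad L(\delta_i(M))\le\Phi_\varepsilon(U)-\Phi_\varepsilon(U\setminus\{i\}).$$

**Proof.** Let $U_0=U\setminus\{i\}$, let $s$ attain $\Phi_\varepsilon(U_0)$, and put

$$t_j=\varepsilon\gamma_j+\sum_{l\in U_0}|J_{jl}|s_l\qquad(j\in U).$$

Then $\varepsilon\gamma_j\le t_j\le2\gamma_j$. Optimality in each coordinate gives $s_j=\tanh t_j$ for $j\in U_0$.

Let $\kappa_\ell=\max\{1,(2/\varepsilon)e^{-\varepsilon\ell/3}\}$. We claim that for every $\ell\ge0$, every system $M'$ on a set $U'\subseteq U_0$ with $\lambda(M')\le\varepsilon K^{-\ell-2}$ satisfies

$$\delta_j(M')\le\kappa_\ell t_j\qquad(j\in U').\tag{2.9}$$

For all these systems $K\lambda(M')\le\varepsilon/4$, so lemma 2 applies. Its error term at site $j$ is at most $\varepsilon\gamma_j/4$, because $\gamma_j\ge1$ on $S$ and the term vanishes outside $S$.

For $\ell=0$, we use $d_l\le1$ in equation 2.7 and get $\delta_j(M')\le2\gamma_j\le\kappa_0t_j$.

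Suppose the claim holds for $\ell$, and let $\lambda(M')\le\varepsilon K^{-\ell-3}$. By lemma 2, the induction hypothesis applies to all systems $M'_\xi$ obtained by deleting $j$. Since $\tanh$ is concave on $[0,\infty)$ and $\kappa_\ell\ge1$,

$$d_l(M'_\xi)\le\tanh(\kappa_\ell t_l)\le\kappa_\ell s_l .$$

Equation 2.7 now gives

$$\delta_j(M')\le\kappa_\ell(t_j-\varepsilon\gamma_j)+\frac{\varepsilon\gamma_j}4\le\kappa_\ell\Big(t_j-\frac{3\varepsilon\gamma_j}4\Big)\le\kappa_\ell\Big(1-\frac{3\varepsilon}8\Big)t_j\le\kappa_{\ell+1}t_j .$$

This proves the claim.

Apply lemma 2 to $M$ and $i$. The systems $M_\xi$ live on $U_0$ and have $\lambda(M_\xi)\le\varepsilon K^{-\ell^*-2}$. As $\kappa_{\ell^*}=1$, equation 2.9 gives $d_j(M_\xi)\le\tanh t_j=s_j$. The error term in equation 2.7 is again at most $\varepsilon\gamma_i/4$, and hence $\delta_i(M)\le t_i\le2\beta$. Extending $s$ to $U$ by $s_i=\tanh t_i$ shows that $\Phi_\varepsilon(U)\ge\Phi_\varepsilon(U_0)+L(t_i)$. ∎

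**Proof of theorem 2.** Order $S$ arbitrarily. We build a binary tree whose nodes $z$ are assignments of spins to initial segments of $S$. Each node carries a system $M_z$ on the set $U_z$ of unassigned sites. Its distribution is $\pi(\cdot\mid z)$, and its functions $F_z,G_z$ are the restrictions of $F,G$. The root carries the system given in the theorem.

If $\lambda(M_z)>\eta$, we make $z$ a leaf. Otherwise we branch on the next spin of $S$. By lemma 2, all four restricted functions are then nonzero, so both children carry systems. Every system has an unassigned site in $S$, so the construction terminates. The leaves partition $\{-1,1\}^\Lambda$.

Let $P_F,P_G$ be the two distributions at the root. Those at $z$ are $P_F(\cdot\mid z)$ and $P_G(\cdot\mid z)$.

Generate a random leaf $Z$ as follows. At an internal node $z$ with next site $i$, let $\nu_u$ and $\nu_{u'}$ be the two conditional marginals of $x_i$, and draw $x_i$ from the distribution $\nu_{u^*}$ of lemma 1. Let $Q$ be the law of $Z$. Then $\log(Q(Z)/P_F(Z))$ is a sum of at most $N$ terms of the form

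$$\log\frac{\nu_{u^*}(x_i)}{\nu_u(x_i)}=(u^*-u)x_i+L(u)-L(u^*).$$

By lemmas 1 and 3, such a term has conditional mean at most $\Phi_\varepsilon(U_z)-\Phi_\varepsilon(U_z\setminus\{i\})$. Its conditional variance is at most $(2\delta_i(M_z))^2\le16\beta^2$.

Along every path, the conditional means add up to at most $\Phi_\varepsilon(\Lambda)$. The centered terms, continued by zeros after the leaf is reached, are martingale differences. Their sum thus has variance at most $16\beta^2N$. Put $C=\Phi_\varepsilon(\Lambda)+8\beta\sqrt N$. Chebyshev's inequality shows that $P_F(Z)\ge e^{-C}Q(Z)$ with probability at least $3/4$. The same holds for $P_G$. Both events hold with probability at least $1/2$, so

$$\sum_{z\text{ leaf}}\min\{P_F(z),P_G(z)\}\ge\tfrac12e^{-C}.\tag{2.10}$$

For a leaf $z$ and $f\in\{F,G\}$, let $e_f(z)=\sum_{i\in S\cap U_z}\|D_if_z\|^2/\|f_z\|^2$, with norms under $\pi(\cdot\mid z)$. By the definition of a leaf, $e_F(z)+e_G(z)\ge\eta^2$. Decomposing over the leaves and dropping the terms of assigned sites gives

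$$\sum_{i\in S}\frac{\|D_if\|^2}{\|f\|^2}\ge\sum_{z\text{ leaf}}\frac{\pi(z)\|f_z\|^2}{\|f\|^2}\,e_f(z)=\sum_{z\text{ leaf}}P_f(z)e_f(z).$$

Together with equation 2.10, this shows that the left side of equation 2.2 is at least

$$\tfrac12\eta^2\exp\big(-\Phi-2\varepsilon\beta N-8\beta\sqrt N\big).$$

Choose $\varepsilon=r_N/N$. Then $2/\varepsilon\le2/\varepsilon^2\le eN$, and so $\ell^*+3\le3r_N+4\le7r_N$. Since $\log K\le3.4\beta$,

$$\log(2/\eta^2)=\log(2/\varepsilon^2)+2(\ell^*+3)\log K\le49\beta r_N .$$

Also $2\varepsilon\beta N+8\beta\sqrt N\le10\beta r_N$. This proves equation 2.2. ∎

## 3 Tightness of the Bound

The exponent is attained by the bipartite Curie–Weiss model, whose slow mixing is a classical phenomenon. The following bottleneck argument gives a lower bound on the CD bias itself.

**Theorem 4.** *Let $m,n\ge1$, $N=\min\{m,n\}$, and $\Delta>2$. Set $w_{ij}=2\Delta/N$ and $b_j=c_i=-\Delta$ for $i,j\le N$, and set all other parameters to zero. This RBM has maximal energy change $\Delta$. If $\mu$ is the point mass at $(1,\dots,1)$, then for all $k\ge1$,*

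$$\operatorname{Bias}_k(\mu,b_1)\ge\frac{B(\Delta)}{\Delta}-2k\,e^{-NB(\Delta)}.$$

**Proof.** The input of each connected unit ranges from $-\Delta$ to $\Delta$. The remaining units are independent of the rest and can be ignored.

Let $\bar x$ and $\bar y$ be the averages of the first $N$ visible and hidden spins. With respect to the uniform distribution, the model $\pi$ has density $e^{N\Delta\bar x\bar y/2}/Z_0$. The Gibbs variational principle states that

$$\log Z_0=\max_\nu\Big\{\frac{N\Delta}2E_\nu[\bar x\bar y]-\mathrm{KL}(\nu\,\|\,\text{uniform})\Big\},$$

with the maximum attained at $\pi$. Independent spins with a common mean $s$ give $\log Z_0\ge NB(\Delta)$. Evaluating at $\pi$ gives $\log Z_0\le\frac{N\Delta}2E_\pi|\bar x|$. Therefore

$$E_\pi|\bar x|\ge\frac{2B(\Delta)}\Delta,\qquad\pi(\bar x\bar y\le0)\le\frac1{Z_0}\le e^{-NB(\Delta)}.$$

Run the chain from equilibrium. Each of the $2k$ consecutive pairs in $\bar x^{(0)},\bar y^{(0)},\dots,\bar x^{(k)}$ has the equilibrium law. So the signs of $\bar x^{(0)}$ and $\bar x^{(k)}$ differ with probability at most $2ke^{-NB(\Delta)}$, and

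$$E\big[\operatorname{sgn}(\bar x^{(0)})\,\bar x^{(k)}\big]\ge\frac{2B(\Delta)}\Delta-4ke^{-NB(\Delta)}.\tag{3.1}$$

Let $f_k(x)=E[\bar x^{(k)}\mid x^{(0)}=x]$. This function is odd by spin-flip symmetry. It is nondecreasing in each coordinate, because the weights are nonnegative and chains driven by the same uniform random numbers stay ordered. Hence $f_k(1,\dots,1)\ge|f_k(x)|$ for all $x$, and $f_k(1,\dots,1)$ is at least the left side of equation 3.1.

Finally, $\partial\log p(\boldsymbol v)/\partial b_1=v_1-1/2=x_1/2$. By symmetry among the first $N$ visible units, the bias equals $f_k(1,\dots,1)/2$. ∎

**Corollary 2.** *Fix $\Delta>2$ and $0<\zeta<B(\Delta)/\Delta$. Let $k^*(m,n)$ be the least $k\ge1$ such that $|\operatorname{Bias}_k(\mu,\theta_a)|\le\zeta$ for all $\mu$, all $\theta_a$, and all RBMs with layer sizes $m,n$ and maximal energy change at most $\Delta$. Then, uniformly in the size of the larger layer,*

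$$NB(\Delta)-O(1)\le\log k^*(m,n)\le NB(\Delta)+O\big(\sqrt{N\log(eN)}\big).$$

**Proof.** Theorem 4 gives $k^*\ge\frac12(B(\Delta)/\Delta-\zeta)e^{NB(\Delta)}$. The upper bound follows from theorem 3 and the monotonicity of $B$. ∎

Table 1 compares the exponents. As $\Delta\to\infty$, we have $B(\Delta)=\Delta/2-2\log2+o(1)$.

Table 1: The coefficient $c$ such that $e^{cN+o(N)}$ Gibbs steps suffice, for $m=n=N$.

| $\Delta$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| Theorem 1: $2\Delta$ | 4 | 6 | 8 | 12 | 20 |
| Inequality 2.4: $2\log\cosh(\Delta/2)$ | 0.87 | 1.71 | 2.65 | 4.62 | 8.61 |
| Inequality 2.3 (optimal): $B(\Delta)$ | 0 | 0.23 | 0.65 | 1.62 | 3.61 |

## 4 Discussion and Conclusion

We have determined how the chain length needed by CD depends, in the worst case and on the exponential scale, on the three quantities in the bound of Fischer and Igel (2011). The exponent $(m+n)\Delta$ can be replaced by $\min\{m,n\}B(\Delta)$, and by nothing smaller to leading order. The size of the larger layer plays no role. The factor $\|\mu-p\|_1$, which decreases as the model approaches the data, is retained. For a given RBM, the exponent $\Phi(W)$ may be smaller still.

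The argument extends beyond RBMs. Take $S=\Lambda$ in theorem 2. The last inequality in equation 2.5 and the eigenfunction argument that follows it then give equation 2.6 for the spectral gap of random-scan single-site Gibbs sampling. Thus, for fixed $\beta\ge1$, every Ising model on $N$ spins with $|\alpha_i|+\sum_j|J_{ij}|\le\beta$ has relaxation time at most

$$\exp\Big(N\max_{s\in[0,1]}\{\beta s^2/2-I(s)\}+O\big(\sqrt{N\log N}\big)\Big).$$

This is the exponent of the Curie–Weiss model (Ding, Lubetzky, & Peres, 2009), which is therefore the slowest model in this class on the exponential scale.

Two limitations remain. First, we have not optimized the lower-order term, and we do not know whether it can be reduced to $O(\log N)$. With the stated constant, inequality 2.3 overtakes inequality 2.4 only for layers with tens of thousands of units or more. Second, $\Phi(W)$ ignores cancellations between weights of opposite signs. For particular RBMs that meet the rapid-mixing conditions of section 1, those results can be much stronger.
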